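# On the Limits of Bad Data Correction with Nonlinear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a fraction of arbitrary bad data the mixed $\ell_1$ and $\ell_2$ state estimator can correct when the measurement map may be nonlinear. For Gaussian linear measurements the known threshold is $0.2390\ldots$. We show that nonlinear maps can do better, and that in high dimension the answer depends on their regularity. It is $0.2390\ldots$ for Lipschitz maps and exactly $1/4$ for arbitrary maps. Our main result is an exact variational formula for the threshold of continuous maps, which we prove lies between $0.2437$ and $0.2498$. The converse uses a Borsuk–Ulam theorem for products of spheres. The matching construction is a Weierstrass-type series whose number of measurements is proportional to the state dimension.

## I. Introduction

This paper is about estimating a state from measurements that contain both small noise and a few gross errors, called bad data. A state $x\in\mathbb R^m$ is observed through
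$$y=h(x)+v+e\in\mathbb R^n,\tag{1.1}$$
where $h$ is a known map, $\|v\|_2\le\epsilon$, and $e$ has at most $k$ nonzero entries of arbitrary size.

One such entry can ruin a least squares estimate. Xu, Wang and Tang [1] therefore minimize the $\ell_1$ norm of the residual after removing a vector of Euclidean length at most $\epsilon$. For linear $h$ with a suitable range, they bound the estimation error by a multiple of $\epsilon$, whatever the size of the bad data. They then apply the method to the nonlinear measurements of a power network. There the nonlinearity is a difficulty to be overcome. We ask whether it can also be an advantage: *which fractions $k/n$ admit such an error bound when $h$ can be designed freely?*

For a Gaussian matrix with $n/m$ large, Dwork, McSherry and Talwar [3] found the sharp threshold
$$\rho^*=P\big(|Z|>\sqrt{2\ln 2}\big)=0.2390\ldots,\qquad Z\sim N(0,1).$$
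Karmalkar and Price [5] extended it to sparse states and general noise. We show that continuous nonlinear maps exceed $\rho^*$ with $n=O(m)$, and we characterize their threshold exactly. We also show that discontinuous maps do strictly better still, with limit $1/4$.

The closest work on nonlinear maps is [2], which characterizes exact recovery for a given $h$ and studies an iterative solver. Compared with [2], we optimize over $h$. Thresholds are known for particular nonlinearities, such as $0.2043$ for Gaussian amplitude measurements [7], and breakdown for fixed linear designs was studied in [6]. One can also pass $\rho^*$ by switching to $\ell_p$ minimization with $p<1$ [4], but here the estimator stays fixed. Our results concern its global minimizers, and we make no claim about computing them efficiently.

Several tools are borrowed. The $1/4$ bound is an analogue of Plotkin's bound [8], and digit expansions are familiar from analog coding [9]. The continuous construction combines multiscale sums in the manner of Assouad [10] with random Fourier features [11]. The topological lemma uses the standard cohomological method [12]. The nested clusters it produces are related to the ultrametric subsets of [13], but we need to prescribe their scales, and this requires continuity.

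Section II states the main theorem. Section III treats Lipschitz and arbitrary maps. Sections IV and V prove the converse and give the construction for continuous maps, and Section VI bounds the resulting constant.

## II. Bad Data Correction for Nonlinear Systems

States lie in the closed Euclidean unit ball $B\subset\mathbb R^m$, and $h:B\to\mathbb R^n$. The estimator of [1], [2] is
$$\min_{x^*\in B,\ z}\ \|y-h(x^*)-z\|_1\quad\text{subject to}\quad\|z\|_2\le\epsilon.\tag{2.1}$$
Call a feasible pair $(\hat x,\hat z)$ *admissible* if its cost is at most $\|e\|_1$, the cost of the true pair $(x,v)$. Every minimizer is admissible. We say that $h$ *corrects $k$ errors* if there is $\varpi<\infty$ such that
$$\|x-\hat x\|_2\le\varpi\,\epsilon/\sqrt n\tag{2.2}$$
for all $\epsilon\ge0$, all $x,v,e$ as in (1.1), and all admissible pairs.

Let $\rho_{\rm Lip}(m)$, $\rho_{\rm cont}(m)$ and $\rho_{\rm all}(m)$ be the suprema of $k/n$, over all $n$ and over Lipschitz, continuous and arbitrary maps respectively.

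The continuous threshold is expressed through the $\frac12$-Lipschitz function
$$\phi(d)=\min(|d|,1)-|d|/2.$$
A *refinement scheme* of length $S>0$ consists of a random variable $X$ on a finite probability space, with $E|X|\le2$, and an increasing family of $\sigma$-fields $(\mathcal F_s)_{0\le s\le S}$. Draw two independent samples from the conditional law of $X$ given $\mathcal F_s$, and let $D_s$ be their difference. Define the reward and its best average by
$$r(s)=E\,\phi(\mathrm e^sD_s),\qquad V_S=\sup_{\text{schemes}}\ \frac1S\int_0^S r(s)\,ds.$$

**Theorem 2.1.** *As $m\to\infty$, the following hold.*

*(a) $\rho_{\rm Lip}(m)\to\rho^*$.*

*(b) The limit $V=\lim_{S\to\infty}V_S$ exists, $\rho_{\rm cont}(m)\to V$, and $0.2437<V<0.2498$.*

*(c) $\frac14\le\rho_{\rm all}(m)\le\frac14+O(\sqrt{\log m/m})$.*

*In (b) and (c), for every positive $\rho$ below the limit and every $m$, some map in the class corrects $\lfloor\rho n\rfloor$ errors, has entries bounded by $1$, and has $n/m$ and $\varpi$ bounded in terms of $\rho$ alone.*

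Part (a) is a baseline that follows from standard tools. The contribution is (b) and (c). Rounding $\rho n$ does not affect the suprema, since all measurements can be repeated.

We first restate error correction as a property of the *chords* $w=h(x)-h(x')$. For $t\ge0$ put
$$\mu(w)=\frac{\|w\|_1}{n},\qquad A_w(t)=\frac1n\sum_i\min(|w_i|,t)-\frac{\mu(w)}2.$$
The function $A_w$ is concave and nondecreasing, and $A_w(t)/t=\frac1n\sum_i\phi(w_i/t)$ for $t>0$. Call $w$ *$\rho$-balanced* if $A_w(t)\ge\rho t$ for some $t\ge0$. Since $A_w(t)\le\min\{\mu(w)/2,\ t-\mu(w)/2\}$, for $\rho\ge1/5$ every such $t$ satisfies
$$\mu(w)/2\le t\le3\mu(w).\tag{2.3}$$

The next lemma restates the arguments of [1] and [2, Theorem 5.2] in this notation.

**Lemma 2.2.** *Let $\rho>0$.*

*(i) If $h$ corrects $k\ge\rho n$ errors, then every chord is $\rho$-balanced and satisfies $\|x-x'\|_2\le\varpi\|w\|_2/\sqrt n$.*

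*(ii) Let $\rho'>\rho$ and $c>0$. If every chord has some $t\ge c\|x-x'\|_2$ with $A_w(t)\ge\rho't$, then $h$ corrects $\lfloor\rho n\rfloor$ errors with $\varpi=1/(c(\rho'-\rho))$.*

*Proof.* For $|K|\le k$ we have $\|w_K\|_1\le kt+\sum_i(|w_i|-t)_+$. Equivalently,
$$\|w_{\overline K}\|_1-\|w_K\|_1\ge2\big(nA_w(t)-kt\big).\tag{2.4}$$
Equality holds when $K$ indexes the $k$ largest moduli and $t$ is the smallest of them.

For (i), take this $K$ and let the true state be $x'\ne x$. With $\epsilon=0$ and $e=w_K$, the pair $(x,0)$ has cost $\|w_{\overline K}\|_1$ and cannot be admissible. So both sides of (2.4) are positive. With $e=0$, $v=w$ and $\epsilon=\|w\|_2$, the pair $(x,0)$ has cost zero, which gives the second claim.

For (ii), let $w=h(x)-h(\hat x)$ and let $K$ be the support of $e$. Admissibility says $\|w+e+v-\hat z\|_1\le\|e\|_1$, so
$$\|w_{\overline K}\|_1-\|w_K\|_1\le\|v\|_1+\|\hat z\|_1\le2\sqrt n\,\epsilon.\tag{2.5}$$
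By (2.4), $(\rho'-\rho)t\le\epsilon/\sqrt n$. ∎

Different chords may be balanced at different scales $t$. Concentration lets us choose a common one.

**Lemma 2.3.** *Let $1/5\le\rho\le1$, and let $w$ be a random $\rho$-balanced vector with $\mu(w)\le M$. Put $t_l=3Ml/R$ for $l=0,\dots,R$. If each $A_w(t_l)$ has standard deviation at most $\sigma$, then for some $l$,*
$$EA_w(t_l)\ge\rho t_l-3M/R-(R+1)\sigma.$$

*Proof.* The function $A_w(t)-\rho t$ is $1$-Lipschitz in $t$. By (2.3), its maximum over the grid is at least $-3M/R$. The expectation of this maximum exceeds the maximum of the expectations by at most $(R+1)\sigma$. ∎

## III. Bounding the Threshold for Lipschitz and Arbitrary Maps

A Lipschitz map is limited by its Jacobian.

*Proof of Theorem 2.1(a).* For $\rho<\rho^*$, large $m$ and $n\ge C(\rho)m$, a Gaussian matrix $H$ satisfies
$$\|(Hu)_{\overline K}\|_1-\|(Hu)_K\|_1\ge c(\rho)\,n\|u\|_2$$
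for all $u$ and all $|K|\le\rho n$, with high probability [3], [4, Lemma 3]. Together with (2.5), this gives the lower bound.

Now let a Lipschitz $h$ correct $k\ge\rho n$ errors, with $\rho\ge1/5$. By Rademacher's theorem it has a Jacobian $H$ at some interior point. By (2.3), the $\rho$-balanced vectors form a closed cone. Lemma 2.2(i) therefore shows that $H$ is injective and that every vector in its range is $\rho$-balanced.

Dvoretzky's theorem gives a linear map $G$ from $\mathbb R^d$ into this range with $\|u\|_2\le\mu(Gu)\le2\|u\|_2$, where $d\to\infty$ with $m$. Let $w=Gu$ with $u$ uniform on the unit sphere. As $A_{Gu}(t)$ is $1$-Lipschitz in $u$, its variance is at most $1/(d-1)$. Lemma 2.3 with $M=2$ and $R=\lceil d^{1/4}\rceil$ gives a $t$ with $EA_w(t)\ge\rho t-o(1)$. Since $A_w(t)\le t-1/2$, we have $t\ge1/2-o(1)$.

Replacing $u$ by an $N(0,I/d)$ vector changes $EA_w(t)$ by $O(d^{-1/2})$ and makes every $w_i$ a centered Gaussian. The function $a\mapsto E\phi(aZ)$ is concave on $[0,\infty)$, with derivative $(1-2\mathrm e^{-1/(2a^2)})/\sqrt{2\pi}$. Its maximum is at $1/a=\sqrt{2\ln2}$ and equals $\rho^*$. Hence $\rho t\le\rho^*t+o(1)$. ∎

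Without a derivative, the chords need not look Gaussian. A weaker constraint remains, because they are differences.

**Lemma 3.1.** *Let $D=X-X'$, where $X,X'$ are conditionally independent and identically distributed given $\mathcal F$. Then*
$$E\cos(\omega D)=E\big|E[\mathrm e^{\mathrm i\omega X}\mid\mathcal F]\big|^2\ge0\tag{3.1}$$
*for all real $\omega$, and*
$$E\phi(D)\le\frac14-\frac2{\pi^2}E\cos(\pi D)-\frac15P(|D|>2.2).$$

*Proof.* Identity (3.1) follows by conditioning. Consider the triangle wave
$$\psi(d)=\tfrac12\operatorname{dist}(d,2\mathbb Z)=\frac14-\frac2{\pi^2}\sum_{l=1,3,5,\dots}\frac{\cos(l\pi d)}{l^2}.$$
The difference $\psi-\phi$ vanishes on $[-2,2]$, equals $|d|-2$ for $2\le|d|\le3$, and is nondecreasing in $|d|$. Take expectations and use (3.1) to drop the terms with $l\ge3$. ∎

*Proof of Theorem 2.1(c).* Suppose $h$ corrects $k\ge(\frac14+\eta)n$ errors, with $0<\eta<1$. By Lemma 2.2(i), $h^{-1}$ is a Lipschitz map of $h(B)$ onto $B$. So $h(B)$ has Hausdorff dimension at least $m$.

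If every $\mu$-ball in $h(B)$ were covered by $2^m-1$ balls of half its radius, that dimension would be less than $m$. Thus, for some $\ell>0$, there are $2^m$ points of $h(B)$ whose mutual $\mu$-distances lie in $[\ell/2,2\ell]$.

By (2.3), each of their chords is balanced at some $t\in[\ell/4,6\ell]$. Round $t$ up to a multiple $\tau$ of $\eta\ell/8$. Then $\tau\le(1+\eta/2)t$, so $A_w(\tau)\ge(\frac14+\frac\eta2)\tau$. Color each pair by its $\tau$, from a palette of $c=\lceil48/\eta\rceil$ colors.

Suppose all pairs among $N$ points have color $\tau$. Choose a uniform coordinate, and evaluate it at two independent uniform points among these $N$. Lemma 3.1, applied after division by $\tau$, gives
$$\Big(1-\frac1N\Big)\Big(\frac14+\frac\eta2\Big)\le\frac14,$$
so $N\le1+1/(2\eta)$. By Ramsey's theorem, every $c$-coloring of the pairs of $c^{cN}$ points has a monochromatic set of size $N$. Hence $m=O(\eta^{-2}\log(2/\eta))$, which is the upper bound.

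For the lower bound, fix $0<\beta<1/8$ and a $\beta$-net $\mathcal N\subset B$ of size at most $(3/\beta)^m$. Repeated approximation gives each state an expansion $x=\sum_{j\ge0}\beta^jd_j(x)$ with $d_j(x)\in\mathcal N$. By Hoeffding's inequality and a union bound, there is a code $\kappa:\mathcal N\to\{0,1\}^n$ with $n=O_\beta(m)$ and all Hamming distances at least $(\frac12-\beta)n$. Define
$$h(x)=\tfrac12\sum_{j\ge0}\beta^j\kappa(d_j(x)).$$
Suppose the digits of $x$ and $x'$ first differ at position $j$, and set $t=\beta^j/2$. Then $\|x-x'\|_2\le8t$. Entry by entry, $w/t$ is within $2\beta$ of a difference of two distinct codewords. Since $\phi(0)=0$ and $\phi(\pm1)=\frac12$, we get $A_w(t)\ge(\frac14-2\beta)t$. Lemma 2.2(ii) finishes the proof. ∎

## IV. Bounding the Threshold for Continuous Maps

The last construction has clusters only at the widely separated scales $\beta^j$. We now show that the image of a continuous map contains nested clusters at every scale in a long range. These clusters form a refinement scheme.

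Let $\Gamma=\{\pm1\}^p$ act on $\Sigma=(\mathbb S^{d-1})^p$ by changing the signs of the factors, and trivially on $\Omega=[0,1]^p$. Write points of $\Sigma\times\Omega$ as $(u,\lambda)$.

**Lemma 4.1.** *Let $W$ be a real representation of $\Gamma$ with no nonzero invariant vector and $\dim W<d$. Let $\Xi:\Sigma\times\Omega\to W$ be continuous and equivariant. Let $\Theta:\Sigma\times\Omega\to\mathbb R^p$ be continuous and invariant, with $\Theta_j<0$ where $\lambda_j=0$ and $\Theta_j>0$ where $\lambda_j=1$. Then $\Xi$ and $\Theta$ have a common zero.*

*Proof.* We use cohomology modulo $2$. The quotient $Y=\Sigma/\Gamma=(\mathbb{RP}^{d-1})^p$ has cohomology ring $\mathbb F_2[y_1,\dots,y_p]/(y_1^d,\dots,y_p^d)$. Since $W$ is a sum of nontrivial characters, the top Stiefel–Whitney class $\alpha$ of the associated bundle is a product of $\dim W$ nonzero linear forms. Its degree is below $d$, so $\alpha\ne0$.

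The map $\Xi$ is a section of this bundle over $Y\times\Omega$. Hence $\alpha$ vanishes on $O_1=\{\Xi\ne0\}$ and lifts to $H^*(Y\times\Omega,O_1)$.

The set $O_2=\{\Theta\ne0\}$ contains $Y\times\partial\Omega$. The straight-line homotopy from $\Theta$ to $\lambda-(\frac12,\dots,\frac12)$ has no zero on $Y\times\partial\Omega$. So if $\iota$ generates $H^p(\Omega,\partial\Omega)$, then $1\times\iota$ lifts to $H^p(Y\times\Omega,O_2)$.

If there were no common zero, the product of the two lifts would lie in $H^*(Y\times\Omega,O_1\cup O_2)=0$. But its image in $H^*(Y\times\Omega,Y\times\partial\Omega)$ is $\alpha\times\iota$, which is nonzero by the Künneth formula. ∎

**Theorem 4.2.** *Let $\rho\ge1/5$, $0<\rho'<\rho$ and $S>0$. Suppose that $m$ is sufficiently large in terms of these parameters, and that some continuous $h$ corrects $k\ge\rho n$ errors. Then there is a refinement scheme with $r(s)\ge\rho'$ for every $s\in[0,S]$.*

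*Proof.* Choose an integer $R\ge36$ with $40\mathrm e^S/R\le\rho-\rho'$. Put $p=R^4$ and $t_l=6pl/R$ for $0\le l\le R$. Assume that $d=\lfloor m/p\rfloor>(R+1)4^p$. By Lemma 2.2(i), we may multiply $h$ by a constant so that $\mu(h(x)-h(x'))>2p$ whenever $\|x-x'\|_2\ge2/\sqrt p$.

*Step 1: a symmetric configuration.* For $(u,\lambda)\in\Sigma\times\Omega$ and $g,g'\in\Gamma$, define
$$x_g=p^{-1/2}(g_1\lambda_1u_1,\dots,g_p\lambda_pu_p,0)\in B,\qquad w(g,g')=h(x_g)-h(x_{g'}).$$
Let $\Gamma_j$ be the subgroup that changes only the first $j$ signs. Let $U_j$ be the average of $\mu(w(g,g\gamma))$ over $g\in\Gamma$ and $\gamma\in\Gamma_j$, so that $U_0=0$.

If $\lambda_j=0$, then $U_j=U_{j-1}$. If $\lambda_j=1$, half of these pairs of states are at distance at least $2/\sqrt p$, so $U_j>p$. The invariant functions
$$\Theta_j=(1-\lambda_j)(U_j-U_{j-1}-1)+\lambda_j(U_j-j)$$
therefore have the signs required in Lemma 4.1.

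The array $(A_{w(g,g')}(t_l))_{g,g',l}$ is equivariant when $\Gamma$ translates $g$ and $g'$ simultaneously. Let $\Xi$ be this array minus its average over $\Gamma$. It lies in a representation of dimension at most $(R+1)4^p$ with no nonzero invariant vector.

Fix a common zero of $\Xi$ and $\Theta$. Induction on $j$ gives $U_j=j$ for all $j$. Moreover, each $A_{w(g,g\gamma)}(t_l)$ is independent of $g$.

*Step 2: concentration inside each cluster.* Give $\{1,\dots,n\}\times\mathbb R$ the product of the uniform probability measure and Lebesgue measure. In its $L^2$ space consider
$$\Phi_g(i,z)=\mathbf 1\{z<h_i(x_g)\}-\mathbf 1\{z<0\}.$$
Let $M_t$ be half the identity minus translation by $t$ in the variable $z$, so $\|M_t\|\le3/2$. For each $i$, the function $\Phi_g-\Phi_{g'}$ is, up to sign, the indicator of an interval of length $|w_i|$, where $w=w(g,g')$. Consequently
$$\mu(w)=\|\Phi_g-\Phi_{g'}\|^2,\qquad A_w(t)=\langle M_t(\Phi_g-\Phi_{g'}),\Phi_g-\Phi_{g'}\rangle.$$

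Expand $\Phi_g=\sum_I\chi_I(g)\widehat\Phi_I$, where $\chi_I(g)=\prod_{j\in I}g_j$ for $I\subseteq\{1,\dots,p\}$. For nonempty $I$ set
$$b_I=2\|\widehat\Phi_I\|^2,\qquad c_I(t)=2\langle M_t\widehat\Phi_I,\widehat\Phi_I\rangle,$$
so that $|c_I(t)|\le\frac32b_I$. Orthogonality of characters gives
$$E_g\,\mu(w(g,g\gamma))=\sum_{I\neq\emptyset}(1-\chi_I(\gamma))b_I,\qquad E_g\,A_{w(g,g\gamma)}(t)=\sum_{I\neq\emptyset}(1-\chi_I(\gamma))c_I(t).\tag{4.1}$$
Averaging over $\Gamma_j$ shows that $U_j=\sum_{\min I\le j}b_I$. Hence
$$\sum_{\min I=j}b_I=1\qquad(1\le j\le p).\tag{4.2}$$

By Step 1, the second average in (4.1) can be dropped when $t=t_l$. So can the first, since $\mu(w)=-2A_w(0)$. In particular, every chord of the configuration has $\mu(w)\le2p$. For uniform $g\in\Gamma$ and $\gamma\in\Gamma_j$,
$$\operatorname{Var}A_{w(g,g\gamma)}(t_l)\le\frac94\sum_{\emptyset\ne J\subseteq\{1,\dots,j\}}\Big(\sum_{I\cap\{1,\dots,j\}=J}b_I\Big)^2\le\frac94\,j.$$
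Here the last step uses (4.2): each inner sum is at most $1$, and these sums total $j$.

Let $\bar A_j(t)=\sum_{\min I\le j}c_I(t)$ be the mean of $A_{w(g,g\gamma)}(t)$. Lemma 2.3 with $M=2p$ and $\sigma=\frac32\sqrt p$ gives $\tau_j\ge0$ such that
$$\bar A_j(\tau_j)\ge\rho\tau_j-9R^3.\tag{4.3}$$
This also holds for $j=0$, with $\bar A_0=0$ and $\tau_0=0$. Since $\bar A_p(t)\le t-p/2$, we have $\tau_p\ge p/2-9R^3\ge R^4/4$.

*Step 3: the intermediate scales.* For $0<\tau\le\tau_p$, let $j(\tau)$ be the least $j$ with $\tau_j\ge\tau$. It is nondecreasing in $\tau$. For $j=j(\tau)$ we have $\tau_{j-1}<\tau\le\tau_j$, and (4.2) gives $|\bar A_j-\bar A_{j-1}|\le3/2$ everywhere. Concavity of $\bar A_j$ and (4.3) now imply
$$\bar A_{j(\tau)}(\tau)\ge\rho\tau-10R^3.$$

Choose $(i,g)$ uniformly and put $X=h_i(x_g)/\tau_p$. With $\tau=\tau_p\mathrm e^{-s}$, let $\mathcal F_s$ be generated by $i$ and the coset $g\Gamma_{j(\tau)}$. These $\sigma$-fields increase with $s$, and
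$$r(s)=\bar A_{j(\tau)}(\tau)/\tau\ge\rho-40\mathrm e^S/R\ge\rho'.$$
Finally subtract $E[X\mid\mathcal F_0]$ from $X$, which changes no $D_s$. Since $\phi(d)\le1-|d|/2$ and $r(0)\ge0$, we then have $E|X|\le E|D_0|\le2$. ∎

## V. Constructing Continuous Measurement Maps

We next turn any refinement scheme into a continuous map. Each random choice in the scheme is made by a random field on the state space, and later choices use fields that vary much faster. Two states then share the early choices and make the late ones independently. Staggering the scheme across the measurements produces its average reward.

**Lemma 5.1.** *Fix $\eta>0$ and finitely many Lipschitz functions $G:\mathbb R^b\to\mathbb R$. There is an integer $C$ such that, for every $d$ and $N=Cd$, some $g_1,\dots,g_N\in\mathbb R^d$ satisfy $\frac1N\sum_i(g_i\cdot u)^2\le4\|u\|_2^2$ for all $u$, and*
$$\Big|\frac1N\sum_iG(g_i\cdot u_1,\dots,g_i\cdot u_b)-E\,G(g\cdot u_1,\dots,g\cdot u_b)\Big|\le\eta$$
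*for each $G$ and all $u_1,\dots,u_b$ in the unit ball. Here $g\sim N(0,I_d)$.*

*Proof.* Take independent standard Gaussian vectors $g_i$. For $C\ge4$, the first property fails with probability at most $\mathrm e^{-N/8}$. When it holds, both terms in the difference are Lipschitz in $(u_1,\dots,u_b)$, with constants independent of $d$ and $N$. It then suffices to obtain accuracy $\eta/2$ on a net of size $\mathrm e^{C'd}$.

At a fixed net point, the average is an $O(N^{-1/2})$-Lipschitz function of $(g_1,\dots,g_N)$. Gaussian concentration bounds the failure probability there by $2\mathrm e^{-cN}$. A union bound finishes the proof for large $C$. ∎

**Theorem 5.2.** *Let $0<\rho<V_S-3/S$. For every $m$, there is a Hölder continuous map with entries bounded by $1$ that corrects $\lfloor\rho n\rfloor$ errors, with $n/m$ and $\varpi$ bounded independently of $m$.*

*Proof.* Fix $0<\eta<1/2$ such that $\rho':=V_S-3/S-5\eta>\rho$. Take a scheme with average reward above $V_S-\eta$. Let $M=\max|X|$, and let $P$ be the number of distinct $\sigma$-fields in the scheme.

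*Step 1: simulating the scheme.* Let $Q$ be a large integer and $\Delta=S/Q$. Generate a sample point from independent standard Gaussians $\xi_0,\dots,\xi_{Q-1}$ as follows. For $q<Q-1$, the variable $\xi_q$ selects an atom of $\mathcal F_{q\Delta}$ inside the atom already selected, with the correct conditional probabilities. The last variable selects the sample point. This gives $X=F(\xi)$.

Call $q$ *active* if $q\in\{0,Q-1\}$ or $\mathcal F_{q\Delta}\ne\mathcal F_{(q-1)\Delta}$. There are at most $P+1$ active indices, and $F$ depends only on those. Since $r$ is bounded and piecewise continuous, we can fix $Q$ so that
$$\frac1Q\sum_{q\text{ inactive}}r(q\Delta)-\frac{(P+1)\mathrm e^SM}{Q}\ge V_S-\eta.\tag{5.1}$$
Suppose $q$ is inactive, $\xi'_l=\xi_l$ for $l<q$, and the $\xi'_l$ with $l>q$ are fresh independent Gaussians. Then $F(\xi)-F(\xi')$ has the law of $D_{q\Delta}$.

Replace $F$ by a Lipschitz function of the active variables, bounded by $M$, that is within $\eta\mathrm e^{-S}$ of it in Gaussian $L^1$. Then $E|F(\xi)|\le2+\eta$. By continuity in the correlations, there is $\zeta>0$ with the following property. Let $q$ be inactive, and let $(\xi_l,\xi'_l)$ be independent jointly Gaussian pairs with standard marginals. If their correlations are within $\zeta$ of $1$ for $l<q$ and within $\zeta$ of $0$ for $l>q$, then
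$$E\,\phi\big(\mathrm e^{q\Delta}(F(\xi)-F(\xi'))\big)\ge r(q\Delta)-2\eta.\tag{5.2}$$

*Step 2: a map for $Q$ consecutive scales.* Put $\Lambda=4Q\operatorname{Lip}(F)$. Fix $L\ge\max\{4,\,2\mathrm e^S,\,2/\zeta\}$ so large that $2\Lambda\mathrm e^{2S}L^{-1/2}\le\eta$.

Apply Lemma 5.1 in $\mathbb R^m$ to $G(z)=\cos(L^Qz)$ with accuracy $\zeta/2$. Call the resulting vectors $\omega_1,\dots,\omega_{N_0}$, and define the unit vector
$$\Psi(x)=N_0^{-1/2}\big(\cos(\omega_i\cdot x),\ \sin(\omega_i\cdot x)\big)_{i\le N_0}.$$
The map $\Psi$ is $2$-Lipschitz on $\mathbb R^m$, and
$$\big|\Psi(x)\cdot\Psi(x')-\mathrm e^{-\|x-x'\|_2^2/2}\big|\le\zeta/2\quad\text{if }\|x-x'\|_2\le L^Q.\tag{5.3}$$

For $0\le l<Q$, let $u_l(x)\in\mathbb R^{2N_0Q}$ have $\Psi(L^lx)$ in its $l$-th block and zeros elsewhere. Apply Lemma 5.1 in this space, with accuracy $\eta$, to $|F(\xi)|$ and to the functions inside the expectations in (5.2). With the resulting $N=O(m)$ vectors, define $f:\mathbb R^m\to\mathbb R^N$ by
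$$f_i(x)=F\big(g_i\cdot u_0(x),\dots,g_i\cdot u_{Q-1}(x)\big).$$
Write $\mu$ also for the normalized $\ell_1$ norm on $\mathbb R^N$. For all $x,x'\in\mathbb R^m$,
$$\mu(f(x))\le3,\qquad\mu(f(x)-f(x'))\le\Lambda L^{Q-1}\|x-x'\|_2.\tag{5.4}$$

Suppose $q$ is inactive and $L^{-1/2}<L^q\|x-x'\|_2\le L^{1/2}$. Then $L^l\|x-x'\|_2$ is at most $L^{-1/2}$ for $l<q$, and lies in $(L^{1/2},L^Q]$ for $q<l<Q$. By (5.3), the correlations $u_l(x)\cdot u_l(x')$ meet the conditions of (5.2). Therefore
$$\frac1N\sum_i\phi\big(\mathrm e^{q\Delta}(f_i(x)-f_i(x'))\big)\ge r(q\Delta)-3\eta.\tag{5.5}$$

*Step 3: summing over all scales.* Let $n=QN$ and $h=(h^0,\dots,h^{Q-1})$, where
$$h^a(x)=\sum_{b>-Q,\ \ b\equiv a\ (\mathrm{mod}\ Q)}\mathrm e^{-b\Delta}f(L^bx).$$
These series converge uniformly, and their entries are bounded independently of $m$.

For distinct $x,x'\in B$, choose the integer $j$ with $L^{-1/2}<L^j\|x-x'\|_2\le L^{1/2}$. Then $j\ge0$, because $\|x-x'\|_2\le2\le L^{1/2}$. Set $t=\mathrm e^{-j\Delta}$ and $w=h(x)-h(x')$.

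As $q$ runs over $0,\dots,Q-1$, the index $a\equiv j-q$ runs over all blocks, and
$$\frac{w^a}{t}=\mathrm e^{q\Delta}\sum_{\nu:\ j-q+\nu Q>-Q}\mathrm e^{-\nu S}\big(f(L^{j-q+\nu Q}x)-f(L^{j-q+\nu Q}x')\big).$$
We split this sum into three parts.

- The term $\nu=0$ satisfies (5.5) if $q$ is inactive. If $q$ is active, $\phi$ is at least $-\mathrm e^SM$ on each of its entries.
- By (5.4), the terms $\nu\ge1$ have total $\mu$-norm at most $6\mathrm e^{q\Delta}/(\mathrm e^S-1)$. The average of this over $q$ is at most $6/S$.
- By (5.4), the terms $\nu\le-1$ have total $\mu$-norm at most $\Lambda\mathrm e^{2S}L^{-1/2}\sum_{i\ge0}(\mathrm e^S/L^Q)^i\le\eta$.

Since $\phi$ is $\frac12$-Lipschitz, (5.1) gives
$$A_w(t)/t\ge V_S-3/S-5\eta=\rho'.$$
Also $t\ge L^{-j}\ge L^{-1/2}\|x-x'\|_2$, so Lemma 2.2(ii) applies. Hölder continuity follows from
$$\mu(w)\le2t\le2\big(L^{1/2}\|x-x'\|_2\big)^{\Delta/\ln L}.$$
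Dividing $h$ by a constant makes its entries at most $1$ in modulus. ∎

Since $\rho^*>1/5$, Theorems 4.2 and 5.2 together give, for every $S>0$,
$$V_S-\frac3S\le\liminf_{m\to\infty}\rho_{\rm cont}(m)\le\limsup_{m\to\infty}\rho_{\rm cont}(m)\le V_S.$$
Thus $V_S$ and $\rho_{\rm cont}(m)$ converge to the same limit $V$.

We remark that rough maps are needed only for *exact* recovery. Approximate the map of Theorem 5.2 by a polynomial map, uniformly to within $\delta$ in each entry. For the estimator that uses the polynomial map, (2.5) holds for the chords of $h$ with $2n\delta$ added on the right. Its error is therefore at most $\varpi(\epsilon/\sqrt n+\delta)$, with the same $n$ and $k$. So polynomial measurements tolerate every fraction below $V$ at any prescribed accuracy. Linear maps gain nothing from such a tolerance, since an unbalanced chord can be rescaled.

## VI. Evaluating the Continuous Threshold

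It remains to separate $V$ from $\rho^*$ and from $1/4$. For the lower bound we reveal the signs of a random geometric series one at a time.

**Theorem 6.1.**
$$V\ge\frac1{30}\Big(\frac{35}4+15\sqrt2-\frac{1092\sqrt2-37}{96\ln2}\Big)=0.243702\ldots$$

*Proof.* Let $\theta=2^{-1/2}$ and $X=\frac{\sqrt2}4\sum_{j\ge0}\theta^j\sigma_j$, with independent uniform signs $\sigma_j$. Then $|X|<2$. Let $\mathcal F_s$ reveal the first $\lfloor s/\ln\sqrt2\rfloor$ signs. Truncating the series makes the probability space finite and changes the rewards on $[0,S]$ arbitrarily little.

The even-indexed terms sum to a uniform variable, and so do the odd-indexed terms. Hence $\mathrm e^sD_s$ has the law of $D/t$, where $D=T+\theta T'$ and $T,T'$ are independent with density $(1-|z|)_+$. In each period of length $\ln\sqrt2$, the number $t$ decreases exponentially from $\theta$ to $1/2$. Therefore
$$V\ge\frac1{\ln\sqrt2}\int_{1/2}^{\theta}E\phi(D/t)\,\frac{dt}t.\tag{6.1}$$

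Apply the identity $EG''(z+aT)=\big(G(z+a)-2G(z)+G(z-a)\big)/a^2$ twice. With $c_{\pm1}=1$ and $c_0=-2$, this gives
$$E(D-t)_+=\frac1{60}\sum_{a,b\in\{-1,0,1\}}c_ac_b\,(a+b\theta-t)_+^5.$$
By symmetry, $tE\phi(D/t)=ED_+-2E(D-t)_+$. So for $1/2\le t\le\theta$,
$$\begin{aligned}30\,tE\phi(D/t)&=\tfrac{25-\theta}4-(1+\theta-t)^5+2(1-t)^5+2(\theta-t)^5\\&=1-10\theta+(\tfrac{35}4+30\theta)t-(5+25\theta)t^2+(20\theta-15)t^3+5(1+\theta)t^4-3t^5.\end{aligned}$$
Dividing by $t^2$ and integrating over $[1/2,\theta]$ gives
$$\Big(\frac{35}4+30\theta\Big)\ln\sqrt2+\frac{37}{192}-\frac{91}8\theta.$$
Substitution in (6.1) proves the theorem. ∎

For the upper bound, a reward near $1/4$ at all times would nearly confine both $D_0$ and its characteristic function to bounded intervals. An inequality of Duffin and Schaeffer rules this out.

**Theorem 6.2** ([14, Section 6.2])**.** *Let $G$ be an entire function of exponential type at most $a$ that is real and bounded in modulus by $M$ on the real axis. Then $|G(\mathrm iy)|\le M\cosh(ay)$ for all real $y$.*

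**Theorem 6.3.** $V\le\frac14-\frac1{4993}<0.2498$.

*Proof.* Let $\eta>\frac14-V$. Since $\rho_{\rm cont}(m)\to V$, Theorem 4.2 gives for every $S$ a scheme with $r(s)\ge\frac14-\eta$ throughout $[0,S]$. Lemma 3.1 yields $P(|D_0|>2.2)\le5\eta$. For $\omega=\pi\mathrm e^s$ it also yields
$$0\le E\cos(\omega D_0)\le E\cos(\omega D_s)\le\pi^2\eta/2,$$
where the middle inequality is Jensen's inequality applied to (3.1).

Because $E|D_0|\le4$, these laws have a weak subsequential limit $D$ as $S\to\infty$. It satisfies $P(|D|>2.2)\le5\eta$, and $|E\cos(\omega D)|\le\pi^2\eta/2$ for every $\omega\ge\pi$.

Using the substitution familiar from Dolph–Chebyshev windows, put
$$G(z)=E\Big[\cos\big(D\sqrt{z^2+\pi^2}\big)\,\mathbf 1\{|D|\le2.2\}\Big].$$
Since the cosine is even, $G$ is entire, and its exponential type is at most $2.2$. On the real axis it is real and bounded in modulus by $(5+\pi^2/2)\eta$. On the other hand, $G(\mathrm i\pi)\ge1-5\eta$. Theorem 6.2 gives
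$$1\le\eta\big(5+(5+\pi^2/2)\cosh(2.2\pi)\big)<4993\,\eta,$$
using $\cosh(2.2\pi)<502$ and $5+\pi^2/2<9.935$. ∎

This completes the proof of Theorem 2.1.

## VII. Conclusion

Nonlinear measurements raise the fraction of bad data that the mixed $\ell_1$ and $\ell_2$ estimator can correct. In high dimension, the thresholds for Lipschitz, continuous and arbitrary maps are three different numbers, $\rho^*<V<1/4$. Each can be approached with $O(m)$ measurements and an error bound proportional to the noise. The constant $V$ is characterized exactly by refinement schemes, but we have no closed form for it and have located it only within $(0.2437,0.2498)$. Whether (2.1) can be solved efficiently for continuous maps that exceed $\rho^*$ also remains open.
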